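# Near-Optimal Control for LQG Systems on Arbitrary Acyclic Graphs: A Memory Trichotomy

Claude

*Autonomous unpublished manuscript*

**Abstract.** Nayyar and Lessard found finite-dimensional sufficient statistics for finite-horizon output-feedback LQG control on multitrees, under restrictions on cost coupling and noise correlation. We allow every directed acyclic graph and every coupling pattern, and assume instead that the Hessian of the cost has condition number at most $\kappa$. We show that linear recursive statistics, of dimension independent of the horizon, then achieve $1+\epsilon$ times the optimal cost. The dimension needed in the worst case over time-varying plants is governed by the maximum degree $\Delta$ of an associated *conflict graph*. As $\epsilon\to0$, it is bounded if $\Delta=0$, of order $\log(1/\epsilon)$ if $\Delta=1$, and polynomial in $1/\epsilon$ if $\Delta\ge2$. The lower bounds require $\kappa\ge2$ and a state dimension of at least 17 times the number of nodes. For $\Delta=1$ and small $\epsilon$, the bounds also match in $\kappa$ and in the state dimension.

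## 1 Introduction

A networked controller can run for a long time only if it compresses what it has seen. Nayyar and Lessard [1] showed that lossless compression is possible for a large class of LQG systems. In their model, one directed acyclic graph (DAG) describes both the dynamics and the sharing of information. They assume that the graph has no diamonds (A1). They also assume that costs couple only nodes with a common descendant, and that noises correlate only nodes with a common ancestor (A2). With $n$ nodes and state dimension $d$, the optimal controllers then store at most $nd$ numbers in total.

These assumptions exclude a network with two parallel routes, and even two isolated agents with correlated sensors and a joint objective. This raises two questions.

- **Q1.** Without A1 and A2, can near-optimal control be achieved with memory that does not grow with the horizon?
- **Q2.** How does the architecture determine the memory needed for relative accuracy $\epsilon$?

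We answer both for plants whose cost Hessian has condition number at most $\kappa$, possibly after a preliminary feedback. No conditioning assumption is made on the noise. Roughly, two nodes *conflict* if neither observes the other, although their descendants are coupled through the cost and their ancestors through the noise. Let $\Delta$ be the largest number of conflicts at one node. For $\kappa\ge2$, $d\ge17n$ and small $\epsilon$, the worst-case memory of linear controllers is as follows, with constant factors depending on $n$.

| $\Delta$ | Example | Memory, uniformly in the horizon |
|---|---|---|
| $0$ | A1 and A2 | $O(d)$, even for $\epsilon=0$ |
| $1$ | two parallel routes | $\Theta(d\log\kappa\,\log(1/\epsilon))$ |
| $\ge2$ | three parallel routes | between $d\,\epsilon^{-1/26}$ and $d\,(4\kappa/\epsilon)^{\frac14\sqrt\kappa\log n}$ |

The last two rows are the main contribution. We also show that the upper exponent is asymptotically correct for large networks.

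### 1.1 Prior work

Earlier results on controller dimension come from two settings.

1. *Finite-horizon teams.* Linear strategies are optimal under partial nestedness [2, 3]. Sufficient statistics were found for two players in [4] and for multitrees in [1], the work closest to ours. Common-information methods [5, 6] cover other information patterns. Their statistics include an estimate of the private information, which on a general DAG grows with time.

2. *Infinite-horizon time-invariant systems.* Explicit controllers are known for two players [7], chains [8], state feedback on posets [9], and dynamically decoupled agents [10]. Vectorization gives finite-order $\mathcal H_2$-optimal controllers under quadratic invariance [11]. That method uses the commutativity of scalar transfer functions, which fails for time-varying systems.

In economics, Nimark [12] obtains finite-dimensional approximations of equilibria by truncating hierarchies of expectations.

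Several of our tools come from numerical linear algebra. Balancing the convergence of an iteration against its rank growth is the method of Kressner and Uschmajew [13], following [14]. Rational approximation gives rank bounds for Sylvester equations [15]. Massei, Palitta and Robol [16] apply it to off-diagonal blocks, losing a size-dependent factor when the blocks are assembled into one approximant. We approximate the whole matrix at once and so avoid any dependence on the horizon. The realization theory is classical [17]. The construction in Section 5.4 borrows the idea of a clock register from the Feynman–Kitaev Hamiltonian [18].

### 1.2 Organization

Section 2 sets up the model, and Section 3 states the theorems with examples. Sections 4 and 5 contain the proofs, with four lemmas proved in the appendices. Section 6 discusses what remains open.

## 2 Preliminaries

### 2.1 Basic notation

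Subscripts on signals denote time, and superscripts denote nodes or sets of nodes. We write $a\in\mathrm{lin}(b,c)$ if $a$ is a linear function of $b$ and $c$. The Frobenius norm is $\|\cdot\|$, and $\|U\|_H^2=\operatorname{tr}(U^{\mathsf T}HU)$. Logarithms are natural. The relations $\lesssim$ and $\gtrsim$ hide positive factors that depend **only on the number of nodes**.

### 2.2 Graphs

Let $G$ be a DAG on $\{1,\dots,n\}$, with $n\ge2$. As in [1], $i\to j$ means that there is a directed path from $i$ to $j$, possibly of length zero. The ancestors, descendants and strict descendants of $i$ are
$$i^\uparrow=\{j:j\to i\},\qquad i^\downarrow=\{j:i\to j\},\qquad i^{\downdownarrows}=i^\downarrow\setminus\{i\}.$$
Two nodes are *path-disconnected* if neither is an ancestor of the other. A block matrix *conforms* to $G$ if its $(i,j)$ block vanishes unless $j\to i$.

An *architecture* is a triple $(G,\mathcal C,\mathcal N)$. Here $\mathcal C$ and $\mathcal N$ are reflexive symmetric relations on the nodes, listing the permitted cost couplings and noise correlations.

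**Definition 1 (linked sets and conflicts).** A set $e$ of nodes is **linked** if each $i\in e$ can be assigned nodes $i^+\in i^\downarrow$ and $i^-\in i^\uparrow$ so that
$$(i^+,j^+)\in\mathcal C\quad\text{and}\quad(i^-,j^-)\in\mathcal N\qquad\text{for all }i,j\in e.$$
Two nodes **conflict** if they are path-disconnected and form a linked set. The conflicts are the edges of the **conflict graph**, whose maximum degree is $\Delta$.

### 2.3 System model

For $0\le t<T$, the plant is
$$x_{t+1}=A_tx_t+B_tu_t+w_t,\qquad y_t=C_tx_t+v_t,$$
where $A_t,B_t,C_t$ conform to $G$. Dimensions may vary with time and may be zero, and $\dim x_t\le d$. The vectors $x_0,(w_0,v_0),\dots,(w_{T-1},v_{T-1})$ are independent, centered and Gaussian. Their covariances may be singular.

Controller $i$ chooses $u^i_t$ as a function of $(y^{i^\uparrow}_{0:t-1},u^{i^\uparrow}_{0:t-1})$. The cost is
$$J=\mathbb E\Big(\sum_{t<T}\begin{bmatrix}x_t\\u_t\end{bmatrix}^{\mathsf T}Q_t\begin{bmatrix}x_t\\u_t\end{bmatrix}+x_T^{\mathsf T}Q_Tx_T\Big),\qquad Q_t\succeq0.$$
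Its infimum over all measurable strategies is $J^*$.

**Definition 2 (memory).** A strategy has **memory** $m$ if there are statistics $z^i_t$, with $z_0^i=0$ and $\sum_i\dim z^i_t\le m$, such that
$$u^i_t\in\mathrm{lin}(z^{i^\uparrow}_t),\qquad z^i_{t+1}\in\mathrm{lin}(z^{i^\uparrow}_t,y^{i^\uparrow}_t).$$
The linear maps may depend on time.

The controller in Theorems 1 and 2 of [1] has this form, with $m\le nd$.

### 2.4 Assumptions

**(B1)** The cost has no cross-terms between nodes $i$ and $j$ unless $(i,j)\in\mathcal C$. The initial states and noises of $i$ and $j$ are uncorrelated unless $(i,j)\in\mathcal N$.

**(B2)** There are conforming gains $F_t$ and a number $\lambda>0$ with the following property. With zero initial state, no noise and $u_t=F_tx_t+\bar u_t$, the cost equals $\bar u^{\mathsf T}H\bar u$, where $\lambda I\preceq H\preceq\kappa\lambda I$.

B1 is no restriction when $\mathcal C$ and $\mathcal N$ contain all pairs. B2 holds for some $\kappa$ whenever the input weights are positive definite.

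**Remark 1.** Suppose that the system matrices are uniformly bounded, the $Q_t$ are uniformly bounded and uniformly positive definite, and some bounded conforming gains make $A_t+B_tF_t$ uniformly exponentially stable. Then $\kappa$ can be chosen independently of $T$. Stability bounds $H$ above, and the identity $\bar u_t=u_t-F_tx_t$ bounds it below. In particular, the plant may be unstable. The gains $F_t$ only change variables, so the state need not be measured.

## 3 Main results and examples

> **Problem 1.** Fix an architecture and numbers $d\ge1$, $\kappa>1$ and $\epsilon\ge0$. Find the least $m$ such that every plant satisfying B1 and B2, on every horizon, has a strategy with memory $m$ and cost at most $(1+\epsilon)J^*$.

We denote this number by $\mu(\epsilon)$, and put
$$q=\frac{\sqrt\kappa-1}{\sqrt\kappa+1},\qquad\beta=\frac1{2\log(1/q)}.$$
Then $\beta\le\sqrt\kappa/4$, and $\beta\sim\sqrt\kappa/4$ as $\kappa\to\infty$.

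**Theorem 1 (Achievability).** Let $0<\epsilon\le1$.

- (a) If $\Delta=0$, then $\mu(0)\lesssim d$.
- (b) If $\Delta=1$, then $\mu(\epsilon)\lesssim d\log(2\kappa)\log(2\kappa/\epsilon)$.
- (c) For every architecture, $\mu(\epsilon)\lesssim d\,(4\kappa/\epsilon)^{\beta\log n}$.

**Theorem 2 (Converse).** Let $\kappa\ge2$, $d\ge17n$ and $0<\epsilon\le\kappa^{-6}$.

- (a) If $\Delta\ge1$, then $\mu(\epsilon)\gtrsim d\log\kappa\,\log(1/\epsilon)$.
- (b) If $\Delta\ge2$, then $\mu(\epsilon)\gtrsim d\,\epsilon^{-1/26}$.
- (c) Suppose that $4r$ pairwise path-disconnected nodes form a linked set, where $r\ge2$. Then $\mu(\epsilon)\ge c\,d\,\epsilon^{-\beta\log r}$ for all sufficiently small $\epsilon$, with $c=c(n,\kappa)>0$.

Together the theorems classify all architectures.

**Corollary 1.** Fix $\kappa\ge2$ and $d\ge17n$. As $\epsilon\to0$, the memory $\mu(\epsilon)$ is bounded exactly when $\Delta=0$, is $\Theta(\log(1/\epsilon))$ exactly when $\Delta=1$, and is $\epsilon^{-\Theta(1)}$ exactly when $\Delta\ge2$.

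In the examples, $\kappa\ge2$ and $d\ge17n$.

**Example 1 (Multitrees).** Under A2, two nodes conflict exactly when they are the two side nodes of a diamond. So A1 and A2 give $\Delta=0$. Here [1] is more precise than Theorem 1(a), because it identifies the statistics as state estimates.

**Example 2 (Parallel routes).** Take edges from $1$ to $j$ and from $j$ to $n$, for $1<j<n$, with block-diagonal costs and covariances. The middle nodes form a linked set, so $\Delta=n-3$. One route needs bounded memory, two need logarithmic memory, and three need polynomial memory.

**Example 3 (No communication).** Let $G$ have no edges, and allow all couplings and correlations. For $n\ge8$, every limit point of $\log\mu(\epsilon)/\log(1/\epsilon)$ as $\epsilon\to0$ lies in
$$[\,\beta\log\lfloor n/4\rfloor,\ \beta\log n\,].$$
The exponent in Theorem 1(c) is therefore correct up to a factor that tends to one as $n\to\infty$, uniformly in $\kappa\ge2$.

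**Example 4 (The relaxed assumption A2′).** The theorems of [1] are also stated under a weaker assumption, A2′. It lets a pair with no common ancestor and no common descendant have coupled cost or correlated noise, but not both. Take the chains $1\to2$ and $3\to4$. Allow correlation only between $1$ and $3$, and cost coupling only between $2$ and $4$. Then A1 and A2′ hold, but all four pairs of nodes from different chains conflict. By Theorem 2(b), $\mu(0)=\infty$. Hence Theorems 1 and 2 of [1] cannot both hold under A2′. The statement under A2 is unaffected.

## 4 Proof preliminaries

### 4.1 Proof outline

**Step 1: remove causality.** Memory is measured by the ranks of past-to-future submatrices. The multiplier of the causality constraint has no entries in these submatrices. So the optimal strategy solves a noncausal equation whose right side has small memory.

**Step 2: approximate the solution.** Polynomials do this on every architecture, at a memory cost exponential in their degree. When $\Delta\le1$, the equation splits into pieces with at most two nodes. There we can use rational functions, at a cost linear in their degree.

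**Step 3: construct hard plants.** We let all measurements precede all actions. Memory then bounds the rank of the strategy, and it remains to make the optimal strategy far from every matrix of low rank.

### 4.2 Hankel rank

Let the rows and columns of a matrix $M$ carry time labels. Its *Hankel block at* $\tau$ consists of the rows with time at least $\tau$ and the columns with time less than $\tau$. Let $h(M)$ be the largest rank of such a block. Let $[M]_-$ be the *strictly causal part* of $M$, which keeps the entries whose row time exceeds their column time. The following facts are standard [17].

**Lemma 1.**

1. Both $h(M+N)$ and $h(MN)$ are at most $h(M)+h(N)$. Taking submatrices or padding with zeros does not increase $h$, and $h([M]_-)=h(M)$.
2. If $M$ is invertible, with the same labels on rows and columns, then $h(M^{-1})=h(M)$.
3. If $M$ is the input-output matrix of a causal linear system with at most $m$ states, then $h(M)\le m$ and $h(M^{\mathsf T})=0$. A strictly causal $M$ has a realization with at most $h(M)$ states.

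*Proof.* See Appendix A. ∎

### 4.3 A noncausal equation

Scale the cost so that $I\preceq H\preceq\kappa I$. Write $x=x^\circ+x^u$, where $x^\circ$ is the response to the initial state and noise, and $x^u$ is the response to $u$. Put
$$y^\circ_t=y_t-C_tx_t^u,\qquad\bar u_t=u_t-F_tx^u_t.$$
The process $y^\circ$ does not depend on the strategy, and controller $i$ can compute the components of $x^u$ in $i^\uparrow$. By induction on time, choosing a strategy is equivalent to choosing each $\bar u^i_t$ as a function of $(y^\circ)^{i^\uparrow}_{0:t-1}$. This is the static reduction of [3].

Let $\xi$ be a standard Gaussian vector whose block at time $-1$ generates $x_0$ and whose block at time $t$ generates $(w_t,v_t)$. Then $J=\mathbb E\|M\bar u+N\xi\|^2$, where $M$ and $N$ are causal systems with states $x^u$ and $x^\circ$. We have $H=M^{\mathsf T}M$. Setting $\Theta=-H^{-1}M^{\mathsf T}N$, Lemma 1 gives
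$$h(H)\le d,\qquad h(H\Theta)\le d,\qquad h(\Theta)\le2d.\tag{1}$$

Let $Z_i\xi$ be the normalized innovation sequence of $(y^\circ)^{i^\uparrow}$, with components of zero variance discarded. Then $Z_iZ_i^{\mathsf T}=I$. The matrix $Z_i$ is a causal system whose state is the Kalman estimation error, so $h(Z_i)\le d$. The matrix $R_i=Z_i^{\mathsf T}Z_i$ is the orthogonal projector onto the row space of the map $\xi\mapsto(y^\circ)^{i^\uparrow}$. Hence
$$h(R_i)\le d,\qquad R_iR_j=R_jR_i=R_i\quad\text{if }i\to j.\tag{2}$$

Write a linear strategy as $\bar u=U\xi$, and let $U_i$ be the rows belonging to node $i$. Define
$$(\Pi U)_i=U_iR_i,\qquad(\Pi_cU)_i=[U_iZ_i^{\mathsf T}]_-Z_i.$$
Both maps are orthogonal projectors for the Frobenius inner product. The range $\mathcal S_c$ of $\Pi_c$ is the space of admissible linear strategies. The range $\mathcal S\supseteq\mathcal S_c$ of $\Pi$ also contains strategies that use future measurements of ancestors.

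Let $h_*(U)=\max_ih(U_i)$, so that $h_*(U)\le h(U)\le nh_*(U)$. Lemma 1 gives
$$h_*(\Pi_cU)\le h_*(U)+d,\qquad h_*(\Pi HU)\le nh_*(U)+2d.\tag{3}$$

The cost of $U$ is $\|U-\Theta\|_H^2$ plus a nonnegative constant. Its minimizer $U^*$ over $\mathcal S_c$ is characterized by
$$\Pi_cH(U^*-\Theta)=0.\tag{4}$$
By Gaussianity, (4) says that each component of the gradient has conditional mean zero given the information of the corresponding decision. As in [2], expanding the square shows that $U^*$ is optimal among all strategies, and that every strategy of finite cost satisfies
$$J-J^*=\mathbb E\|\bar u-U^*\xi\|_H^2.\tag{5}$$

**Lemma 2.** Let $U^0=\Pi_c\Theta$ and $X=U^*-U^0$.

1. The matrix $D=\Pi HX$ satisfies $h_*(D)\lesssim d$.
2. Let $\hat X$ be any matrix, causal or not, with $\|\hat X-X\|^2\le(\epsilon/\kappa)\|X\|^2$. Then the strategy $\hat U=U^0+\Pi_c\hat X$ has cost at most $(1+\epsilon)J^*$ and memory $\lesssim d+h_*(\hat X)$.

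*Proof.* By (4), the matrices $(HU^*)_iZ_i^{\mathsf T}$ and $(H\Theta)_iZ_i^{\mathsf T}$ have the same strictly causal part. So the first has Hankel rank at most $d$. Multiplying by $Z_i$ gives $h_*(\Pi HU^*)\le2d$. By (1) and (3), $h_*(U^0)\le3d$ and $h_*(\Pi HU^0)\le(3n+2)d$. This proves part 1.

Since $X=\Pi_c(U^*-\Theta)$, we have $\|X\|^2\le\|U^*-\Theta\|_H^2\le J^*$. By (5), the excess cost of $\hat U$ is
$$\|\Pi_c(\hat X-X)\|_H^2\le\kappa\|\hat X-X\|^2\le\epsilon J^*.$$

To implement $\hat U$, node $i$ stores three vectors:

- its own component of $x^u$;
- the state of the Kalman filter that produces $Z_i\xi$ from $(y^\circ)^{i^\uparrow}$;
- the state of a realization of the strictly causal matrix $\hat U_iZ_i^{\mathsf T}$, which maps $Z_i\xi$ to $\bar u^i$.

These satisfy Definition 2 because $A_t,B_t,C_t,F_t$ conform to $G$. Their total dimension is at most $d+nd+nh_*(\hat U)$, and $h_*(\hat U)\le4d+h_*(\hat X)$. ∎

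### 4.4 Decomposition along the conflict graph

Let $\mathcal U_s$ be the space of trajectories $\bar u$ that vanish outside the set of nodes $s$. Let $P_i$ be the $H$-orthogonal projector onto the $H$-orthogonal complement of $\mathcal U_{i^{\downdownarrows}}$ in $\mathcal U_{i^\downarrow}$. Define $\mathcal S_i=\{U:U=P_iUR_i\}$.

**Lemma 3.**

1. $\mathcal S=\sum_i\mathcal S_i$.
2. If $i\ne j$ do not conflict, then $P_iP_j=0$ or $R_jR_i=0$. In particular, $\mathcal S_i$ and $\mathcal S_j$ are $H$-orthogonal.
3. If $i,j$ are path-disconnected, $a\in\operatorname{ran}P_i$ and $b\in\operatorname{ran}P_j$, then $\|a\|_H^2\le\kappa\|a+b\|_H^2$.
4. $h(P_i)\le3d$ and $h(P_iXR_i)\lesssim d$.

*Proof.* See Appendix B. ∎

### 4.5 Two-phase problems

A *two-phase problem* is built on a family of linked sets $e$, called groups, with $\sum_e|e|\le\max(5,n)$. Only nodes that belong to a group measure or act. Each group has its own independent standard Gaussian vector $\xi^e\in\mathbb R^{T_y}$, and node $i$ measures
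$$y^i=\sum_{e\ni i}N_{ei}\xi^e.$$
Node $i$ then chooses $u^i\in\mathbb R^{T_u}$ from the measurements of its ancestors. The cost is
$$\mathbb E\Big(\sum_e\Big\|\sum_{i\in e}M_{ei}u^i\Big\|^2+\sum_i\lambda_i\|u^i-f_i\theta^i\|^2\Big).\tag{6}$$
The matrices $M_{ei}$ and $N_{ei}$ are square and tridiagonal, $\lambda_i\ge0$, and $f_i$ is a vector. The scalar $\theta^i$ is a linear function of the $\xi^e$ with $e\ni i$. We again write $H$ for the matrix of the quadratic part of the cost, and $U^*\xi$ for the optimal action.

**Lemma 4.** Let $d\ge17n$. Consider a two-phase problem in which $H\succ0$ has condition number at most $\kappa$. Suppose that $L^{\mathsf T}L\preceq H$, and that $LU^*$ has $K$ singular values of size at least $\sigma$. If $\epsilon J^*<K\sigma^2/2$, then $\mu(\epsilon)\gtrsim dK$.

*Proof.* See Appendix C. ∎

The next lemma applies this to a node with one or two conflicts. For a word $w=w_1\cdots w_k$ over $\{1,2\}$, put $\Phi_w=\Phi_{w_k}\cdots\Phi_{w_1}$. The empty word gives the identity.

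**Lemma 5.** Let $d\ge17n$ and $\rho=(\kappa-1)/(\kappa+1)$. Let $\|f\|\le1$, and let $\Phi_1,\Phi_2$ be symmetric tridiagonal matrices with
$$0\preceq\Phi_1\preceq\Phi_2,\qquad\Phi_1+\Phi_2\preceq\rho^2I.$$
Assume that $\Delta\ge2$, or that $\Delta\ge1$ and $\Phi_1=0$. Suppose that
$$Y=\sum_w\Phi_wff^{\mathsf T}\Phi_w^{\mathsf T}\tag{7}$$
has $K$ eigenvalues of size at least $\sigma$. If $\epsilon<K\sigma^2/(2\kappa^2)$, then $\mu(\epsilon)\gtrsim dK$.

*Proof.* See Appendix D. ∎

## 5 Proof of main results

### 5.1 Arbitrary architectures: proof of Theorem 1(c)

The operator $\mathcal L=\Pi H$ is self-adjoint on $\mathcal S$, with spectrum in $[1,\kappa]$, and $\mathcal LX=D$. Let $p$ be the Chebyshev polynomial of degree $k$ for $[1,\kappa]$, normalized by $p(0)=1$. It satisfies $|p|\le2q^k$ on this interval. Take
$$k=\lceil\beta\log(4\kappa/\epsilon)\rceil,\qquad\hat X=X-p(\mathcal L)X.$$
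Then $\|\hat X-X\|^2\le4q^{2k}\|X\|^2\le(\epsilon/\kappa)\|X\|^2$.

Since $p(0)=1$, the matrix $\hat X$ is a linear combination of $D,\mathcal LD,\dots,\mathcal L^{k-1}D$. By (3) and $n\ge2$,
$$h_*(\mathcal L^jD)+2d\le n^j\,(h_*(D)+2d).$$
Summing over $j<k$ gives $h_*(\hat X)\lesssim dn^k\lesssim d(4\kappa/\epsilon)^{\beta\log n}$. Lemma 2 completes the proof. ∎

### 5.2 At most one conflict per node: proof of Theorem 1(a) and (b)

By Lemma 3, write $X=\sum_iX^{(i)}$ with $X^{(i)}\in\mathcal S_i$. Put $D^{(i)}=P_iXR_i$, so that $h(D^{(i)})\lesssim d$.

If $i$ has no conflict, Lemma 3(2) gives $X^{(i)}=D^{(i)}$. When $\Delta=0$ we therefore have $h(X)\lesssim d$. Lemma 2 with $\hat X=X$ proves (a).

Now let $\Delta=1$, and let $i$ and $j$ conflict. Then
$$D^{(i)}=X^{(i)}+P_iX^{(j)}R_i,\qquad D^{(j)}=X^{(j)}+P_jX^{(i)}R_j.$$
Put $Y=X^{(i)}$, $\Phi=P_iP_jP_i$ and $\Psi=R_iR_jR_i$. Eliminating $X^{(j)}$ gives
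$$Y-\Phi Y\Psi=D^{(i)}-P_iD^{(j)}R_i.\tag{8}$$
The right side, $\Phi$ and $\Psi$ all have Hankel rank $\lesssim d$.

The matrix $\Psi$ is symmetric with spectrum in $[0,1]$. The matrix $\Phi$ is $H$-self-adjoint with spectrum in $[0,1-1/\kappa]$, by Lemma 3(3) with $b=-P_ja$. Applying Lemma 3(3) to each column, and then using Lemma 3(2), we also get
$$\|Y\|_H^2\le\kappa\|X^{(i)}+X^{(j)}\|_H^2\le\kappa\|X\|_H^2\le\kappa^2\|X\|^2.\tag{9}$$

For $0\le p<1$, let $b_p(z)=(z-p)/(1-pz)$. Expanding the products shows that
$$Y-b_p(\Phi)Yb_p(\Psi)=(1-p^2)(I-p\Phi)^{-1}(Y-\Phi Y\Psi)(I-p\Psi)^{-1}.$$
By (8) and Lemma 1, this matrix has Hankel rank $\lesssim d$. For a product $g$ of such factors, let $Y_g=Y-g(\Phi)Yg(\Psi)$. Then
$$Y_{b_pg}=Y_{b_p}+b_p(\Phi)\,Y_g\,b_p(\Psi).$$
Each new factor adds $\lesssim d$ to the Hankel rank. Hence $h(Y_g)\lesssim d\deg g$.

Choose
$$g=\prod_{l=0}^{l_0}b_{\tanh l}^{\,k},\qquad l_0=\lceil\tfrac12\log(2\kappa)\rceil.$$
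Every factor has modulus at most one on $[0,1]$. A point of $[0,1-1/\kappa]$ has the form $\tanh s$ with $0\le s\le l_0$, and $b_{\tanh l}(\tanh s)=\tanh(s-l)$. For the nearest integer $l$, this has modulus at most $\tanh\frac12<\frac12$. So $|g|\le2^{-k}$ on the spectrum of $\Phi$, and $|g|\le1$ on the spectrum of $\Psi$. By (9),
$$\|Y-Y_g\|_H\le2^{-k}\kappa\|X\|.$$

Form $\hat X$ by replacing $X^{(i)}$ with its $Y_g$ at every node that has a conflict. Then $\|\hat X-X\|\le n\kappa2^{-k}\|X\|$. With $k=\lceil\log_2(n\kappa^{3/2}\epsilon^{-1/2})\rceil$, Lemma 2 applies, and
$$h(\hat X)\lesssim d(l_0+1)k\lesssim d\log(2\kappa)\log(2\kappa/\epsilon).\qquad∎$$

### 5.3 One or two conflicts: proof of Theorem 2(a) and (b)

**Part (a).** Let
$$\ell=\operatorname{artanh}(\rho^2)=\tfrac12\log\frac{\kappa^2+1}{2\kappa},\qquad K=\Big\lfloor\frac{\ell\log(1/\epsilon)}{2\pi^2}\Big\rfloor.$$
For $\kappa\ge2$ we have $\log\kappa\lesssim\ell\le\sqrt\kappa$. If $K=0$, it suffices to show $\mu(\epsilon)\gtrsim d$. This follows from Lemma 5 with the scalars $\Phi_1=\Phi_2=0$ and $f=1$.

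Otherwise put $\omega=\ell/K$, and take
$$\Phi_1=0,\qquad\Phi_2=\operatorname{diag}(\tanh l\omega)_{l=1}^K,\qquad f_l=K^{-1/2}\operatorname{sech}l\omega.$$
Summing (7) gives the Toeplitz matrix $Y_{ll'}=K^{-1}\operatorname{sech}((l-l')\omega)$. By Poisson summation, its symbol at $\vartheta\in[-\pi,\pi]$ is
$$\frac\pi{K\omega}\sum_{j\in\mathbb Z}\operatorname{sech}\frac{\pi(\vartheta+2\pi j)}{2\omega}\ \ge\ \frac\pi\ell\,e^{-\pi^2K/(2\ell)}=:\sigma.$$
So all $K$ eigenvalues of $Y$ are at least $\sigma$. The choice of $K$ gives $\sigma^2\ge\pi^2\kappa^{-1}\sqrt\epsilon$. Therefore $K\sigma^2/(2\kappa^2)>\kappa^{-3}\sqrt\epsilon\ge\epsilon$, and Lemma 5 proves (a).

**Part (b).** Since $\mu$ is nondecreasing in $\kappa$, we may take $\kappa=2$, so that $\rho^2=1/9$. For each word $v\in\{1,2\}^k$, form a path with vertices $(v,0),\dots,(v,k)$, and give its $l$th edge the color $v_l$. List the vertices path by path, and let $e_{v,l}$ be the coordinate vectors. Let $E_a$ be the adjacency matrix of the edges of color $a$. Put
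$$\Phi_1=\alpha(2I+E_1),\qquad\Phi_2=\alpha(4I+E_2),\qquad f=2^{-k/2}\sum_ve_{v,0},\qquad\alpha=\tfrac1{72}.$$
The matrices $E_1$ and $E_2\pm E_1$ are tridiagonal with operator norm at most 2. So $\Phi_1$ and $\Phi_2$ satisfy the conditions of Lemma 5.

Let $w$ have length $k$. To reach $(v,k)$ from $(v,0)$ in $k$ steps, one must advance at every step. Thus the $(v,k)$ entry of $\Phi_wf$ is $\alpha^k2^{-k/2}$ if $v=w$, and zero otherwise. All terms of (7) are positive semidefinite. So the principal submatrix of $Y$ on the vertices $(v,k)$ is at least $(\alpha^2/2)^kI$.

By interlacing we may take $K=2^k$ and $\sigma=(\alpha^2/2)^k$. Since $2\cdot72^4<2^{26}$, we have $K\sigma^2\ge K^{-26}$. Choose the largest $k\ge0$ with $8\epsilon<K^{-26}$. Then $K\gtrsim\epsilon^{-1/26}$, and Lemma 5 proves (b). ∎

### 5.4 Many conflicts: proof of Theorem 2(c)

**Construction.** Use the $4r$ nodes as a single group. Label them by triples $i=(p,a,\delta)$ with $p\in\{0,1\}$, $a\in\{1,\dots,r\}$ and $\delta=\pm1$. Fix $k\ge1$. Action coordinates are pairs $(v,l)$ and noise coordinates are pairs $(s,l)$, where
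$$v\in\{1,\dots,r\}^k,\qquad s\in\{\pm1\}^{k\times r},\qquad0\le l\le k.$$
For node $i=(p,a,\delta)$, let $l$ range over the indices in $\{1,\dots,k\}$ of parity $p$. Define two orthogonal projectors:

- $M_i$ projects onto the span of the vectors $e_{v,l-1}+\delta e_{v,l}$ with $v_l=a$;
- $N_i$ projects onto the span of the vectors $e_{s,l-1}+\delta s_{l,a}e_{s,l}$.

Both are tridiagonal when coordinates with the same $v$, or the same $s$, are listed consecutively. The $M_i$ of one parity have orthogonal ranges, so $\sum_iM_i\preceq2I$.

Let $f$ and $g$ be the unit vectors proportional to $\sum_ve_{v,0}$ and $\sum_se_{s,0}$. Node $i$ measures $N_i\xi$. In (6), use the matrices $M_i$, together with
$$\lambda_i=\lambda=\frac2{\kappa-1},\qquad f_i=\lambda^{-1}M_if,\qquad\theta^i=g^{\mathsf T}\xi.$$
With $L=[M_1\ \cdots\ M_{4r}]$, we have $H=\lambda I+L^{\mathsf T}L$. Its condition number is at most $(\lambda+2)/\lambda=\kappa$. The zero strategy shows that $J^*\le2/\lambda$.

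**The optimal strategy.** Put $Y=LU^*$ and $\Omega_0=fg^{\mathsf T}$. The optimality condition of node $i$ is $\lambda U_i^*=M_i(\Omega_0-Y)N_i$. Define the positive semidefinite operator $\mathcal K(W)=\sum_iM_iWN_i$. Multiplying by $M_i$ and summing gives $\lambda Y=\mathcal K(\Omega_0-Y)$, that is,
$$Y=\Omega_0-\lambda(\lambda+\mathcal K)^{-1}\Omega_0.\tag{10}$$

Consider the orthonormal matrices
$$\Omega_l=(r^k2^{kr})^{-1/2}\sum_{v,s}\Big(\prod_{j=1}^{l}s_{j,v_j}\Big)e_{v,l}e_{s,l}^{\mathsf T},\qquad0\le l\le k.$$
For $l<k$, apply to $e_{v,l}e_{s,l}^{\mathsf T}$ the terms of $\mathcal K$ that have the parity of $l+1$. Only $a=v_{l+1}$ contributes, and summing over $\delta$ gives
$$\tfrac12\big(e_{v,l}e_{s,l}^{\mathsf T}+s_{l+1,v_{l+1}}e_{v,l+1}e_{s,l+1}^{\mathsf T}\big).$$
So these terms map $\Omega_l$ to $(\Omega_l+\Omega_{l+1})/2$. In the same way, for $l>0$ the terms with the parity of $l$ map $\Omega_l$ to $(\Omega_l+\Omega_{l-1})/2$. At $l=0$ and $l=k$, the remaining parity contributes zero.

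Hence the span of the $\Omega_l$ is invariant under $\lambda+\mathcal K$. On this span the operator is a positive definite tridiagonal matrix, with off-diagonal entries $1/2$ and diagonal entries at most $1+\lambda=(q+q^{-1})/2$. Its determinant is at most that of the Toeplitz matrix with diagonal $1+\lambda$, which is
$$2^{-k-1}\,\frac{q^{-k-2}-q^{k+2}}{q^{-1}-q}\le\frac{(2q)^{-k-1}}{1-q^2}.$$
The corner entry of the inverse has modulus $2^{-k}$ divided by the determinant. By (10), the coefficient $c_k$ of $\Omega_k$ in $Y$ therefore satisfies
$$|c_k|\ge2\lambda(1-q^2)q^{k+1}.$$

**Singular values.** Distinct words $v$ give distinct monomials $\prod_{j\le k}s_{j,v_j}$. So the $K=r^k$ nonzero rows of $\Omega_k$ are orthogonal and have equal length. On rows $(v,k)$ and columns $(s,k)$, the matrix $Y$ agrees with $c_k\Omega_k$. Thus $Y$ has $K$ singular values of size at least $\sigma=|c_k|/\sqrt K$.

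Lemma 4 now gives $\mu(\epsilon)\gtrsim dr^k$ whenever $\epsilon<\lambda^3(1-q^2)^2q^{2k+2}$. For small $\epsilon$, the largest such $k$ is at least $\beta\log(1/\epsilon)$ minus a constant depending on $\kappa$. This proves (c). ∎

## 6 Concluding remarks

Under a bound on the conditioning of the cost, every DAG admits approximately sufficient statistics whose dimension is independent of the horizon. The conflict graph determines whether their worst-case dimension is bounded, logarithmic or polynomial in $1/\epsilon$.

The results have three limitations.

1. For a fixed architecture with $\Delta\ge2$, we have not found the exact exponent. The constant $1/26$ is not optimized.
2. The lower bounds use time-varying plants with an undamped state. Particular plants may need much less memory.
3. The controllers are constructed offline from the linear system (4), whose size grows with $T$. We do not give Riccati recursions for their gains.

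## Appendix A. Proof of Lemma 1

Split the indices at $\tau$ into past ($\mathsf p$) and future ($\mathsf f$). The product rule follows from
$$(MN)_{\mathsf{fp}}=M_{\mathsf{fp}}N_{\mathsf{pp}}+M_{\mathsf{ff}}N_{\mathsf{fp}}.$$
The other claims in part 1 are immediate from the definition.

For part 2, let $\mathcal P$ be the past subspace. The Hankel blocks of $M$ and $M^{-1}$ have kernels $\mathcal P\cap M^{-1}\mathcal P$ and $\mathcal P\cap M\mathcal P$. The matrix $M$ maps the first kernel onto the second, so the ranks agree.

For part 3, the Hankel block of a causal system factors through its state at time $\tau$, and the Hankel block of its transpose vanishes. Conversely, let $M$ be strictly causal. Choose a basis for the row space of its block at $\tau$, and let $z_\tau$ list the values of these rows on the past input. The output at time $\tau$ is linear in $z_\tau$. Each row of the block at $\tau+1$, restricted to times before $\tau$, is a row of the block at $\tau$. So $z_{\tau+1}$ is linear in $z_\tau$ and the input at time $\tau$. ∎

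## Appendix B. Proof of Lemma 3

*Part 1.* An element of $\mathcal S_i$ has nonzero rows only at descendants of $i$, so it lies in $\mathcal S$ by (2). Conversely, let $U\in\mathcal S$ have nonzero rows only at node $i$. Then $U=UR_i$, so $P_iU\in\mathcal S_i$. The difference $U-P_iU$ lies in $\mathcal S$ and has nonzero rows only in $i^{\downdownarrows}$. Split it by nodes and use induction, starting from the leaves.

*Part 2.* If $i\to j$ and $i\ne j$, then $\operatorname{ran}P_j\subseteq\mathcal U_{i^{\downdownarrows}}$, which is $H$-orthogonal to $\operatorname{ran}P_i$. The case $j\to i$ is symmetric. If $i,j$ are path-disconnected and not linked, one of two cases occurs.

- No pair in $i^\downarrow\times j^\downarrow$ belongs to $\mathcal C$. Since the plant and $F_t$ conform to $G$, a trajectory in $\mathcal U_{i^\downarrow}$ affects only states and inputs in $i^\downarrow$, and likewise for $j$. By B1, $\mathcal U_{i^\downarrow}$ and $\mathcal U_{j^\downarrow}$ are $H$-orthogonal. Thus $P_iP_j=0$.
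- No pair in $i^\uparrow\times j^\uparrow$ belongs to $\mathcal N$. By B1, $(y^\circ)^{i^\uparrow}$ and $(y^\circ)^{j^\uparrow}$ are uncorrelated. Thus $R_jR_i=0$.

*Part 3.* Since $i\notin j^\downarrow$, we have $b^i=0$. Hence $\|a+b\|_H^2\ge\|a^i\|^2$. Let $a'$ agree with $a$ at node $i$ and vanish elsewhere. Then $a'-a\in\mathcal U_{i^{\downdownarrows}}$ is $H$-orthogonal to $a$. So $\|a\|_H^2\le\|a'\|_H^2\le\kappa\|a^i\|^2$.

*Part 4.* Let $W_s$ be the inverse of the principal submatrix of $H$ on the nodes $s$, padded with zeros. Put $W=W_{i^\downarrow}-W_{i^{\downdownarrows}}$. Then $P_i=WH$. Lemma 1 gives $h(W)\le2d$, and so $h(P_i)\le3d$.

The nonzero columns of $W$ belong to nodes $j\in i^\downarrow$. For these nodes, (2) gives $(HX)_jR_i=D_jR_i$. Hence $P_iXR_i=WDR_i$, which has Hankel rank $\lesssim d$ by Lemma 2. ∎

## Appendix C. Proof of Lemma 4

We first realize the two-phase problem as a plant with zero initial state. For each group $e$ and each $i\in e$, place one shift register of length three at $i^-$ and another at $i^+$. These are the nodes that Definition 1 supplies for $e$. Also place a scalar accumulator at each participating node.

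*Measurement phase.* At time $l-1$, the entry $\xi^e_l$ enters the registers at the nodes $i^-$, $i\in e$, as process noise. The relation $\mathcal N$ permits this correlation. At time $l+1$ these registers hold entries $l-1$, $l$ and $l+1$, with entries out of range equal to zero. Node $i$ then measures the $l$th entry of $y^i$. Its accumulator builds $\theta^i$ from the same registers. Both tasks are complete at time $T_y+1$.

*Action phase.* The $l$th entry of $u^i$ is applied at time $T_y+1+l$ and enters the registers at the nodes $i^+$. Its local cost in (6) is charged at once. The $l$th entry of each group term is charged two steps later, from the registers. The relation $\mathcal C$ permits this coupling.

This plant conforms to $G$ and has horizon $T_y+T_u+4$. It satisfies B1, and it satisfies B2 with $F_t=0$. Its state dimension is at most $6\max(5,n)+n\le17n$.

Now run $b=\lfloor d/(17n)\rfloor$ independent copies in parallel. The optimal cost is $bJ^*$. Under a strategy with memory $m$, all actions are linear functions of $z_{T_y+2}$, so the strategy matrix has rank at most $m$. Suppose that $m\le bK/2$. By (5), the inequality $L^{\mathsf T}L\preceq H$ and the Eckart–Young theorem, the excess cost is at least
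$$(bK-m)\sigma^2\ge bK\sigma^2/2>\epsilon\,bJ^*.$$
Hence $\mu(\epsilon)>bK/2\gtrsim dK$. ∎

**Remark 2.** The conclusion persists if sufficiently small input penalties and independent measurement noises are added. In this plant, neither change lowers the cost of a linear strategy, and the cost of the former optimal strategy varies continuously. The condition number does not increase. So Theorem 2 and Example 4 also hold with positive definite input weights and measurement covariances.

## Appendix D. Proof of Lemma 5

Let node $c$ conflict with nodes $j_1$ and $j_2$, labeled so that $j_2\not\to j_1$. Put $\chi=1$ if $j_1\to j_2$, and $\chi=0$ otherwise. If $\Phi_1=0$, omit node $j_1$ and all its terms.

A positive semidefinite tridiagonal matrix has a bidiagonal Cholesky factor. We may therefore choose bidiagonal matrices with
$$M_1^{\mathsf T}M_1=\Phi_1,\qquad M_2^{\mathsf T}M_2=\Phi_2,\qquad M_0^{\mathsf T}M_0=\rho^2I-\Phi_1-\Phi_2,$$
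$$N_1N_1^{\mathsf T}=\Phi_1,\qquad N_2N_2^{\mathsf T}=\Phi_2-\chi\Phi_1,\qquad N_0N_0^{\mathsf T}=I-N_1N_1^{\mathsf T}-N_2N_2^{\mathsf T}.$$
Use the groups $\{c\}$, $\{c,j_1\}$ and $\{c,j_2\}$, with measurements
$$y^{j_1}=\xi^1,\qquad y^{j_2}=\xi^2,\qquad y^c=N_0\xi^0+N_1\xi^1+N_2\xi^2.$$
Then $y^c$ is standard Gaussian. With $\lambda=1-\rho^2$ and $\theta=f^{\mathsf T}y^c$, take the cost
$$\mathbb E\big(\|u^{j_1}-M_1u^c\|^2+\|u^{j_2}-M_2u^c\|^2+\|M_0u^c\|^2+\lambda\|u^c-\lambda^{-1}f\theta\|^2\big).$$
The diagonal blocks of $H$ are identities. Its off-diagonal part has operator norm at most $\rho$, because $M_1^{\mathsf T}M_1+M_2^{\mathsf T}M_2\preceq\rho^2I$. So the spectrum of $H$ lies in $[1-\rho,1+\rho]$, and its condition number is at most $\kappa$. The zero strategy gives $J^*\le1/\lambda$.

The series (7) converges, since
$$0\preceq\Phi_1\otimes\Phi_1+\Phi_2\otimes\Phi_2\preceq(\Phi_1+\Phi_2)^{\otimes2}\preceq\rho^4I.$$
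Its sum solves $Y=\Phi_1Y\Phi_1+\Phi_2Y\Phi_2+ff^{\mathsf T}$. Consider the strategy
$$u^c=Yy^c,\qquad u^{j_1}=M_1YN_1\xi^1,\qquad u^{j_2}=M_2Y(N_2\xi^2+\chi N_1\xi^1).$$
For $a=1,2$, the action $u^{j_a}$ is the conditional mean of $M_au^c$ given the information of $j_a$. This is the optimality condition of that node. Since $\mathbb E(\xi^a\mid y^c)=N_a^{\mathsf T}y^c$, we also have
$$\mathbb E\big(M_1^{\mathsf T}u^{j_1}+M_2^{\mathsf T}u^{j_2}+f\theta\mid y^c\big)=(\Phi_1Y\Phi_1+\Phi_2Y\Phi_2+ff^{\mathsf T})\,y^c=u^c.$$
This is the optimality condition of $c$, so the strategy is optimal.

The matrix $[N_0\ N_1\ N_2]$ has orthonormal rows. Hence $U_c^*=Y[N_0\ N_1\ N_2]$ has the same singular values as $Y$. Let $L$ select the rows of node $c$ and multiply them by $\sqrt{1-\rho}$. Lemma 4 then applies whenever $\epsilon<\lambda(1-\rho)K\sigma^2/2$. Since $\lambda(1-\rho)\ge(1-\rho)^2\ge\kappa^{-2}$, the lemma follows. ∎

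## References

[1] A. Nayyar and L. Lessard. Optimal control for LQG systems on graphs—Part I: Structural results. arXiv:1408.2551, August 2014.

[2] R. Radner. Team decision problems. *Ann. Math. Statist.* 33, 1962.

[3] Y.-C. Ho and K.-C. Chu. Team decision theory and information structures in optimal control problems—Part I. *IEEE Trans. Automat. Control* 17, 1972.

[4] L. Lessard and A. Nayyar. Structural results and explicit solution for two-player LQG systems on a finite time horizon. arXiv:1303.3256.

[5] A. Mahajan and A. Nayyar. Sufficient statistics for linear control strategies in decentralized systems with partial history sharing. arXiv:1403.2739.

[6] H. You and K. Zhang. Joint communication-control strategy optimization with partially nested information structures: The linear-quadratic case. arXiv:2608.13535.

[7] L. Lessard and S. Lall. Optimal control of two-player systems with output feedback. arXiv:1303.3644.

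[8] T. Tanaka and P. A. Parrilo. Optimal output feedback architecture for triangular LQG problems. arXiv:1403.4330.

[9] P. Shah and P. A. Parrilo. $\mathcal H_2$-optimal decentralized control over posets: A state-space solution for state-feedback. arXiv:1111.1498.

[10] M. Kashyap and L. Lessard. Explicit agent-level optimal cooperative controllers for dynamically decoupled systems with output feedback. arXiv:1906.09297.

[11] M. Rotkowitz and S. Lall. A characterization of convex problems in decentralized control. *IEEE Trans. Automat. Control* 51, 2006.

[12] K. Nimark. Dynamic higher order expectations. Economics Working Paper 1118, Universitat Pompeu Fabra, 2007.

[13] D. Kressner and A. Uschmajew. On low-rank approximability of solutions to high-dimensional operator equations and eigenvalue problems. arXiv:1406.7026.

[14] I. Arad, Z. Landau and U. Vazirani. Improved one-dimensional area law for frustration-free systems. *Phys. Rev. B* 85, 195145, 2012.

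[15] B. Beckermann and A. Townsend. On the singular values of matrices with displacement structure. *SIAM J. Matrix Anal. Appl.* 38, 2017.

[16] S. Massei, D. Palitta and L. Robol. Solving rank structured Sylvester and Lyapunov equations. arXiv:1711.05493.

[17] P. Dewilde and A.-J. van der Veen. *Time-Varying Systems and Computations*. Kluwer, 1998.

[18] A. Kitaev, A. Shen and M. Vyalyi. *Classical and Quantum Computation*. American Mathematical Society, 2002.
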